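\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathbb U}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Exact Power Envelopes for Dense High-Dimensional Covariance Alternatives without Coordinate Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of zero correlation among $p$ variables of unknown scales, based on $n$ i.i.d.\ mean-zero observations, with $p/n\to\gamma\in(0,\infty)$. Hansen, Ploberger and Tong showed that a corrected Frobenius test attains the power envelope against a Gaussian Orthogonal Ensemble mixture of Gaussian alternatives, and that it is valid for independent coordinates with $4+\eta$ moments. We keep their alternatives but require asymptotic level $\alpha$ uniformly over uncorrelated laws whose standardized $q$th moments are at most $M$, a constant above the Gaussian value. If this bound holds in every direction, the Gaussian envelope survives at each fixed strength when $q>4$ and collapses to $\alpha$ when $2<q<4$. At $q=4$ we find the envelope exactly. It is the Gaussian one if and only if $M\le3+24\alpha/\Phi'(z_{1-\alpha})$, which is about $14.6$ at the $5\%$ level. If the bound holds only for the coordinates, no test has limiting power above $\alpha$ at any fixed strength. For $q>3$, power appears at strength $n^{1/(2q)}$, where we again find the exact envelope. A cubic trace statistic attains it, with a critical value set by the Frobenius statistic. The attaining tests screen for near-Gaussian data, and their power is established only at the Gaussian alternatives.
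\end{abstract}

\section{Introduction}

Zero correlation and independence are the same hypothesis for Gaussian data, and high-dimensional covariance tests are usually calibrated under the second. This is true of the Gaussian theory for Frobenius statistics \citep{LedoitWolf,Schott,CaiMa} and of recent work on heavy-tailed entries \citep{ChenPanWang,HeinyHuSeo}. Other results allow structured dependence, through linear models with factorizing moments \citep{ChenZhangZhong}, elliptical models \citep{YangZhengChen}, or regularity conditions for subsampling \citep{HanWu}.

\citet{HPT}, henceforth HPT, identified an experiment in which the corrected Frobenius test is optimal. They perturb the identity in a direction drawn from the Gaussian Orthogonal Ensemble (GOE). At strength $\omega$ the best limiting power is
\begin{equation}\label{eq:gauss}
\beta^*(\omega)=1-\Phi(z_{1-\alpha}-s_\omega),\qquad s_\omega=\omega^2\gamma/2 .
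\end{equation}
This power remains available when the null is enlarged to unknown scales and to independent coordinates with $4+\eta$ moments. Their calibration fails for coordinates that are uncorrelated but dependent, and they leave that case open. This raises a question about all tests: \emph{how much of the envelope (\ref{eq:gauss}) can be kept when the null asserts only zero correlation and a moment bound?}

The obstruction comes from rare events, as in \citet{BahadurSavage}. A component of probability $\lambda/n$ is absent from the sample with probability about $e^{-\lambda}$. It may nevertheless cancel the correlations present in the rest of the population. A moment bound makes its effect on each covariance small, and in fixed dimension such bounds restore uniform validity \citep{Romano}. Here there are about $p^2/2$ covariances, and the alternative moves each of them by only $\omega/n$.

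Our first result concerns a bound $M$ on the standardized $q$th moment of every linear combination (Theorem~\ref{thm:dir}). For $q>4$, independence can be dropped with no loss of power. For $2<q<4$, all power is lost. At $q=4$ the envelope is explicit, and it equals (\ref{eq:gauss}) exactly when
\begin{equation}\label{eq:Malpha}
M\le M_\alpha:=3+\frac{24\,\alpha}{\Phi'(z_{1-\alpha})}.
\end{equation}
The critical kurtosis $M_\alpha$ depends on neither $\gamma$ nor $\omega$. It is about $16.7$, $14.6$ and $12.0$ at the $10\%$, $5\%$ and $1\%$ levels.

Our second result concerns a bound on the coordinates alone, which is the form of HPT's assumption (Theorem~\ref{thm:coord}). Now no number of moments gives power at a fixed strength. For $q>3$ the local scale becomes $\omega\asymp n^{1/(2q)}$, and we obtain the exact envelope on that scale. The optimal test uses the fact that a rare component can imitate a large Frobenius departure only by skewing the spectrum to the left. It rejects when an estimate of the cubic trace fails to show the required skewness.

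The closest lower bound that we know is due to \citet{DiakonikolasKane}, who show that covariance testing under a constant fraction of contamination needs order $p^2$ observations. They cancel a Gaussian covariance perturbation with a second Gaussian component. We use that device in Theorem~\ref{thm:dir}, with a component of mass $\lambda/n$ placed under the null. Cubic statistics also appear in the detection of geometry in random graphs \citep{BDER} and in spectrum estimation \citep{KongValiant}. To our knowledge, exact power envelopes over moment classes of uncorrelated laws have not been obtained before.

Two tools give the exact constants. The first is a normal approximation for the quadratic and cubic statistics on a screening event, which requires no dependence model. The second compares two covariance mixtures that are both far from the identity null, by exchanging one weak factor at a time.

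Section~\ref{sec:setup} defines the null classes and the statistics. Sections~\ref{sec:dir} and~\ref{sec:coord} give the two envelopes, and Section~\ref{sec:scope} describes their limits. The appendices contain the proofs.

\section{Uncorrelated nulls and the screened statistics}\label{sec:setup}

\begin{assumption}[Sampling and asymptotics]\label{ass}
The observations $X_1,\ldots,X_n\in\mathbb R^p$ are i.i.d., $\gamma_n=p/n\to\gamma\in(0,\infty)$, and $\alpha\in(0,1)$ is fixed.
\end{assumption}

For a matrix $B$, let $B^\circ$ be $B$ with its diagonal set to zero. Write $\mu_q=\E|Z|^q$ for $Z\sim N(0,1)$, and put $\kappa=1-2/q$ and $\ell=\log n$. The notation $\E[Y;\mathcal A]$ means $\E[Y1_{\mathcal A}]$. Positive constants $C$ and $c_0$ may change between occurrences.

\subsection{The alternatives and two null classes}

Let $H$ be symmetric, with independent entries $H_{ij}\sim N(0,1)$ for $i<j$ and $H_{ii}\sim N(0,2)$. Following HPT, put
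\[
A=\omega H/n,\qquad \Sigma_\omega(H)=(I+A+A^2)^{-1}.
\]
The alternative $G_n(\omega)$ is the mixture of $N_p(0,\Sigma_\omega(H))^{\otimes n}$ over $H$. Write $P_n=G_n(0)$.

Fix $q>2$ and $M>\mu_q$. Among mean-zero laws with a positive definite diagonal covariance matrix, define
\begin{align*}
\mathcal D(q,M)&=\{F:\ \E_F|v'X|^q\le M\{\E_F(v'X)^2\}^{q/2}\text{ for all }v\in\mathbb R^p\},\\
\mathcal C(q,M)&=\{F:\ \text{the same inequality holds for the $p$ coordinate vectors }v\}.
\end{align*}
Both classes are invariant under rescaling of the coordinates. By Rosenthal's inequality, a product law in $\mathcal C(q,M)$ belongs to $\mathcal D(q,M')$ for a dimension-free $M'$.

A sequence of tests is \emph{valid} over a class if $\limsup_n\sup_F\E_F\varphi_n\le\alpha$. A number $\beta$ is the \emph{envelope} over that class at strengths $\omega_n$ if every valid sequence has $\limsup_n\E_{G_n(\omega_n)}\varphi_n\le\beta$ and some valid sequence has power tending to $\beta$.

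\begin{lemma}[Unseen component]\label{lem:hide}
Fix $\lambda>0$ and put $\varepsilon=\lambda/n$. Let $\Sigma$ be a random matrix. Suppose that, with probability tending to one, $\Sigma$ is positive definite and the null class contains $(1-\varepsilon)N_p(0,\Sigma)+\varepsilon K$ for some law $K$. Then every valid test has limiting rejection probability at most $\alpha e^\lambda$ under the mixture of $N_p(0,\Sigma)^{\otimes n}$.
\end{lemma}

This holds because the $n$-fold product of that null law dominates $(1-\varepsilon)^nN_p(0,\Sigma)^{\otimes n}$. The critical value at the inflated level is
\[
z(\lambda)=\Phi^{-1}(1-\alpha e^\lambda),\qquad 0\le\lambda<\bar\lambda:=\log(1/\alpha).
\]
Since $1-\Phi$ is strictly log-concave, $z$ is strictly concave. It decreases from $z_{1-\alpha}$ to $-\infty$, and $z'(0)=-\alpha/\Phi'(z_{1-\alpha})$.

\subsection{The statistics and the screen}

Let $\U[f]$ be the average of a kernel $f$ over tuples of distinct observations. With $W_x=xx'-I$, define
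\[
h_2(x,y)=(x'y)^2-\sum_ix_i^2y_i^2,\qquad h_3(x,y,z)=\Tr(W_xW_yW_z),
\]
and put $\hat T_2=\U[h_2]$ and $\hat T_3=\U[h_3]$. Under covariance $\Sigma$ these are unbiased for $\|\Sigma^\circ\|_F^2$ and $\Tr\{(\Sigma-I)^3\}$. Up to normalization, $\hat T_2$ is the off-diagonal corrected Frobenius statistic of HPT. Put $\varsigma_n=(6\gamma_n^3)^{1/2}$ and $\varsigma=(6\gamma^3)^{1/2}$.

Let $V_0=\{x:\|x\|_\infty\le\ell,\ \|x\|^2\le2p\}$. Call a pair $(x,y)$ \emph{exceptional} if
\[
|x'y|>\ell\sqrt p\qquad\text{or}\qquad\Big|\sum_ix_i^2y_i^2-p\Big|>p^{3/4}.
\]
Let $\chi(x,y)$ indicate an exceptional pair, and set $g=(1-\chi)x'y/\sqrt p$ and $k=g^2-1$. Subscripts on $g$, $k$ and $\chi$ label their arguments. The \emph{screen} $\mathcal E_n$ is the event that all of the following hold.
\begin{enumerate}
\item[(a)] Every $X_t$ is in $V_0$, and no pair of distinct observations is exceptional.
\item[(b)] $|\U[k_{12}^2]-2|\le n^{-1/4}$ and $\U[k_{12}k_{23}k_{34}k_{41}]\le n^{-1/4}$.
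\item[(c)] For every $t$, $|\sum_sh_2(X_t,X_s)|\le n^{7/4}$ and $|\sum_{r,s}h_3(X_t,X_r,X_s)|\le n^{11/4}$, where $r,s,t$ are distinct.
\item[(d)] For every $i$, $|n^{-1}\sum_tX_{it}^2-1|\le n^{-2/5}$ and $n^{-1}\sum_t|X_{it}|^q\ge\mu_q-1/\ell$.
\end{enumerate}
In population expectations, $X_{(i)}$ denotes coordinate $i$ of a generic observation $X$.

\begin{proposition}[Expansion on the screen]\label{prop:screen}
Suppose Assumption~\ref{ass} holds. In (i) and (ii), let $F=F_n$ be any laws with $\liminf_n\mathbb P_F(\mathcal E_n)>0$.
\begin{enumerate}
\item[(i)] We have $F(V_0^c)=O(1/n)$. Uniformly in $i$,
\[
\E[X_{(i)}^2;V_0]=1+O(n^{-2/5}),\qquad \E[|X_{(i)}|^q;V_0]\ge\mu_q-o(1).
\]
\item[(ii)] Suppose also that $\|\E_FXX'\|_\op=O(1)$. There are sets $V\subset V_0$ with $F(V_0\setminus V)=O(\ell^4/n)$, and numbers $\delta_n\ge0$, with the following property. Put $\Gamma=\E_F[XX'\mid X\in V]-I$, and condition on all observations lying in $V_0$. Then, on $\mathcal E_n$,
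\begin{align*}
\hat T_2&=\|\Gamma^\circ\|_F^2-\delta_n+2\gamma Z_{2,n}+o_P(1+\|\Gamma^\circ\|_F^2),\\
\hat T_3&=\Tr\Gamma^3+\varsigma Z_{3,n}+o_P(1+\Tr|\Gamma|^3),
\end{align*}
where each of $Z_{2,n}$ and $Z_{3,n}$ converges in law to $N(0,1)$.
\item[(iii)] Let $F=N_p(0,\Sigma)$, with $\|\Sigma-I\|_\op=o(n^{-1/3})$ and $\max_i|\Sigma_{ii}-1|=o(n^{-2/5})$. Then $\mathbb P_F(\mathcal E_n)\to1$, and the expansions hold with $\Gamma=\Sigma-I$ and $\delta_n=0$. In particular, $\hat T_3\Rightarrow N(0,6\gamma^3)$.
\end{enumerate}
\end{proposition}

To handle unknown scales, all tests below set aside the first $\lfloor n/\log n\rfloor$ observations as a pilot. Each coordinate of the remaining observations is divided by its root mean square in the pilot, and the test accepts if one of these divisors is zero. The statistics, the screen and the constants are computed from this rescaled sample, using its size in place of $n$. The tests are therefore exactly scale invariant.

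\section{Directional moments and the critical kurtosis}\label{sec:dir}

\begin{theorem}[Envelope under directional moments]\label{thm:dir}
Suppose Assumption~\ref{ass} holds, and fix $\omega>0$ and $M>\mu_q$.
\begin{enumerate}
\item[(i)] If $2<q<4$, the envelope over $\mathcal D(q,M)$ is $\alpha$.
\item[(ii)] If $q>4$, the envelope over $\mathcal D(q,M)$ is $\beta^*(\omega)$.
\item[(iii)] If $q=4$, put $c=(M-3)/24$. Let $\lambda^*$ maximize $z(\lambda)+c\lambda$ on $[0,\bar\lambda)$, and put $\lambda_\omega=\min(\lambda^*,s_\omega/c)$. The envelope over $\mathcal D(4,M)$ is
\begin{equation}\label{eq:env4}
1-\Phi\{z(\lambda_\omega)+c\lambda_\omega-s_\omega\}.
\end{equation}
It equals $\beta^*(\omega)$ if $M\le M_\alpha$ and is strictly smaller if $M>M_\alpha$.
\end{enumerate}
In case (ii), and in case (iii) with $M\le M_\alpha$, the single test $1_{\mathcal E_n}1\{\hat T_2>2\gamma_nz_{1-\alpha}\}$ is valid and attains the envelope at every fixed $\omega$.
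\end{theorem}

The constant $24$ has a simple source. A component of mass $\lambda/n$ can use the excess kurtosis $M-3$ to supply variance $\rho=\{\lambda(M-3)/(3n)\}^{1/2}$ in many directions at once. It cancels the most correlation when it does so in half of all directions. The squared Frobenius departure is then $p\rho^2/4$. Dividing by the null standard deviation $2\gamma$ gives a shift of $c\lambda$.

That shift is obtained only when the component stays unseen, which has probability $e^{-\lambda}$. The screened test with the usual critical value therefore has worst-case size
\[
\sup_{\lambda\ge0}e^{-\lambda}\{1-\Phi(z_{1-\alpha}-c\lambda)\}.
\]
The supremum is attained at $\lambda=0$ exactly when (\ref{eq:Malpha}) holds. Appendix~\ref{app:dir} shows that no other null law is worse and that no other test avoids the loss.

\section{Coordinatewise moments and cubic optimality}\label{sec:coord}

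For $a\ge0$, define
\[
t(a)=\sup_{0<\lambda<\bar\lambda}\{z(\lambda)-a\lambda^{-\kappa}\}.
\]
This function is finite, convex, nonincreasing and lower semicontinuous, so it is continuous on $[0,\infty)$. It satisfies $t(0)=z_{1-\alpha}$ and $t(a)\le z_{1-\alpha}-a\bar\lambda^{-\kappa}$. Put
\begin{equation}\label{eq:cubictest}
m_n=pn^{-\kappa}(M-\mu_q)^{2/q},\qquad
\hat a=\frac{\max(\hat T_2,0)^2}{\varsigma_nm_n},\qquad
\varphi_n^{\mathrm{cub}}=1_{\mathcal E_n}1\{\hat T_3>\varsigma_nt(\hat a)\}.
\end{equation}

\begin{theorem}[Envelope under coordinatewise moments]\label{thm:coord}
Suppose Assumption~\ref{ass} holds, $q>3$ and $M>\mu_q$. Let $\inf_n\omega_n>0$ and $n^{-1/(2q)}\omega_n\to w\in[0,\infty)$. The envelope over $\mathcal C(q,M)$ is
\begin{equation}\label{eq:envq}
1-\Phi\{t(a)\},\qquad a=\frac{w^4\gamma^{3/2}}{\sqrt6\,(M-\mu_q)^{2/q}}.
\end{equation}
The test $\varphi_n^{\mathrm{cub}}$, which does not depend on $\omega_n$, is valid and attains it.
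\end{theorem}

The envelope equals $\alpha$ at $w=0$, exceeds $\alpha$ for $w>0$, and tends to one as $w\to\infty$. Since $\mathcal D(q,M)\subset\mathcal C(q,M)$, the two theorems show that the fixed-strength envelope over $\mathcal C(q,M)$ is $\alpha$ for every $q>2$. Thus no recalibration, and no other statistic, extends HPT's feasible theory to uncorrelated coordinates under their moment condition alone.

\subsection{Why the cubic statistic is optimal}

Under the null, the observed part of the population has covariance close to $I-B$. The matrix $B$ is contributed by the unseen component and is positive semidefinite. If that component has mass $\lambda/n$, H\"older's inequality bounds $\Tr B$ by about $\lambda^\kappa m_n$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Tr B^3\ge(\Tr B^2)^2/\Tr B.
\end{equation}
A null law that produces a large $\hat T_2$ must therefore push $\hat T_3/\varsigma$ down by about $\hat a\lambda^{-\kappa}$ or more. Guarding against every $\lambda$ gives the critical value $t(\hat a)$.

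Both inequalities are asymptotically tight when the rare component is spread over large multiples of a set of random sign vectors. The observed part is then Gaussian with many weak negative factors. We match its Frobenius departure to that of the GOE alternative. When $w>0$ that departure diverges, so a likelihood expansion around $P_n$ does not compare the two mixtures.

Appendix~\ref{app:coord} instead replaces one factor at a time by a small GOE matrix, in the manner of Lindeberg. The other summands act as additional Gaussian noise and can be absorbed into the test. Each exchange is then a weak-factor problem of the kind in HPT's Theorem~4. Its quadratic terms cancel, and the cubic term remains. Each exchange raises $\Phi^{-1}$ of the rejection probability by a small known amount at most. Adding these amounts, as in the group-privacy argument of \citet{DongRothSu}, gives the sharp constant.

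\section{Scope of the theory}\label{sec:scope}

Both theorems concern power against Gaussian alternatives. The tests secure validity by accepting whenever the sample fails a check for near-Gaussian behavior. They show that the bounds are sharp, but we claim no power against non-Gaussian alternatives. The thresholds in the screen are not tuned for finite samples.

The means are known to be zero. The impossibility statements remain true when the means are unknown, but attainment is proved only for known means. Unknown scales matter for the lower bounds, because the least favorable laws have diagonal covariance different from $I$. We do not treat the null $\Sigma=I$.

For $2<q\le3$ we determine the coordinatewise envelope only at fixed strength. The condition $q>3$ makes the diagonal contribution to the cubic trace negligible. It also gives $\omega_n=o(n^{1/6})$, which we use to replace the quadratic precision path by an additive one.

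\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs for Section \ref{sec:setup}}\label{app:screen}

Sections~A.1--A.5 prove Proposition~\ref{prop:screen}.

\subsection{Removing exceptional pairs}

Since $F(V_0)^n\ge\mathbb P_F(\mathcal E_n)\ge c_0$, we have $F(V_0^c)=O(1/n)$. Sample from $F_0=F(\cdot\mid V_0)$ from now on. The screen still has probability at least $c_0$. Put
\[
V_1=\Big\{x\in V_0:\int\chi(x,y)\,dF_0(y)\le\ell/n\Big\}.
\]
Then $F_0(V_1^c)<\ell/n$ for large $n$. Otherwise, along a subsequence, the first half of the sample would contain a point outside $V_1$ with probability tending to one. The first such point would have an exceptional partner in the second half with probability tending to one, contradicting (a).

Let $D$ count exceptional sample pairs with both members in $V_1$. Only overlapping pairs are dependent, and the definition of $V_1$ gives $\var D\le(1+2\ell)\E D$. Hence $c_0\le\mathbb P(D=0)\le(1+2\ell)/\E D$, so $\E D=O(\ell)$. Define
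\[
V=\Big\{x\in V_1:\int_{V_1}\chi(x,y)\,dF_0(y)\le(n\ell^3)^{-1}\Big\}.
\]
Markov's inequality gives $F_0(V^c)=O(\ell^4/n)$. With $\nu=F(\cdot\mid V)$ and $d(x)=\int\chi(x,y)\,d\nu(y)$,
\begin{equation}\label{eq:degree}
\sup_{x\in V}d(x)\le\frac2{n\ell^3},\qquad\int d(x)\,d\nu(x)=O(\ell/n^2).
\end{equation}

\subsection{Transferring the screen to the population}

If a kernel $f$ has order at most four and is bounded by $\ell^C$, then $\var\U[f]=O(\ell^{2C}/n)$. Suppose the screen confines $\U[f]$ to an interval. By Chebyshev's inequality, the mean of $f$ under $F_0$ is within $O(\ell^Cn^{-1/2})$ of that interval. The same holds under $\nu$, because $F_0(V^c)=O(\ell^4/n)$. Applying this to (d) proves part (i).

For a symmetric kernel $f$ of order $j$, let $\|f\|_2$ be its $L^2(\nu^{\otimes j})$ norm. Let $\|f\|_\op$ be its norm as an integral operator from $L^2(\nu)$ to $L^2(\nu^{\otimes(j-1)})$. Let $\Pi f$ be $f$ centered in every argument. The mean of $k_{12}k_{23}k_{34}k_{41}$ is the sum of the fourth powers of the eigenvalues of $k$. Thus (b) gives
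\begin{equation}\label{eq:k}
\|k\|_2^2\to2,\qquad\|k\|_\op=O(n^{-1/16}).
\end{equation}

Now assume the hypothesis of (ii), so that $\|\Gamma\|_\op=O(1)$. The kernel $x'y$ has operator norm $\|I+\Gamma\|_\op$ and is bounded by $2p$ on $V^2$. The Schur test gives $\|\chi f\|_\op\le\sup|f|\sup d$, and therefore
\begin{equation}\label{eq:g}
\|g\|_\op=O(p^{-1/2}).
\end{equation}
The covariance operator of $XX'$ has the same norm as the kernel $\Pi\{(x'y)^2\}$. Since $(x'y)^2=p+pk+\chi\cdot(x'y)^2$, this norm is at most $p\|k\|_\op+4p^2\sup d=o(n)$. Hence, uniformly over symmetric $B$,
\begin{equation}\label{eq:quadvar}
\var_\nu(X'BX)\le o(n)\|B\|_F^2.
\end{equation}

\subsection{The two statistics under the restricted law}

Consider $N\sim n$ i.i.d.\ observations from $\nu$. Let $\psi$ be a symmetric, completely degenerate kernel of order $j$. \citet[Theorem~3.3 and Remark~3.4]{DoblerPeccati} bound the Wasserstein distance between the standardized $\U[\psi]$ and $N(0,1)$ by
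\[
C_j\|\psi\|_2^{-2}\Big\{\max_{1\le r<j}\|\psi\star_r^r\psi\|_2+N^{-1/2}\|\psi\|_4^2\Big\}.
\]
Here $\star_r^r$ integrates out $r$ arguments shared by the two copies of $\psi$. For $j\in\{2,3\}$, each contraction norm is at most $\|\psi\|_\op\|\psi\|_2$. Thus
\begin{equation}\label{eq:clt}
\tbinom Nj^{1/2}\U[\psi]\Rightarrow N(0,v)
\quad\text{if}\quad\|\psi\|_2^2\to v>0,\quad\sup|\psi|=O(\ell^3),\quad\|\psi\|_\op\to0.
\end{equation}

\emph{The quadratic statistic.} On the screen, $h_2$ agrees on sample pairs with $\bar h_2=h_2-\chi\cdot(x'y)^2$. Its mean is $\|\Gamma^\circ\|_F^2-\delta_n$, where $\delta_n=\E_\nu[\chi_{12}(X_1'X_2)^2]=O(\ell)$. Its conditional mean given $x$ differs from $x'\Gamma^\circ x$ by at most $4p^2d(x)$. By (\ref{eq:degree}) and (\ref{eq:quadvar}), the linear Hoeffding component of $\U[\bar h_2]$ has variance $o(\|\Gamma^\circ\|_F^2)+O(\ell^{-2})$.

The degenerate kernel is $p\Pi k-\Pi(\sum_ix_i^2y_i^2-p)$. Since $\sum_ix_i^2y_i^2\le2p\ell^2$ on $V^2$, the second term has $L^2$ norm at most $p^{3/4}+O(\ell^{5/2})=o(n)$, so its contribution is $o_P(1)$. By (\ref{eq:k}), the kernel $\Pi k$ satisfies (\ref{eq:clt}) with $v=2$. Hence $p\U[\Pi k]\Rightarrow N(0,4\gamma^2)$, which gives the first expansion.

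\emph{Lower components of the cubic statistic.} The mean of $h_3$ is $\Tr\Gamma^3$. Put $Q=\Tr|\Gamma|^3$. The first Hoeffding kernel is $\Pi(x'\Gamma^2x)$. By (\ref{eq:quadvar}), its average has variance $o(\Tr\Gamma^4)=o(Q)$.

The second Hoeffding kernel is $\Pi\{(x'y)(x'\Gamma y)\}$. Its average has variance at most
\[
Cn^{-2}\ell^2p\|\Gamma\|_F^2+C\E_\nu[\chi_{12}(X_1'\Gamma X_2)^2].
\]
The first term is $o(1+Q)$, because $\|\Gamma\|_F^2\le p^{1/3}Q^{2/3}$. For the second, write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ keeps the eigenvalues of modulus at most $1/\ell$. On $V^2$ we have $(x'\Gamma_1y)^2\le4p^2/\ell^2$ and $(x'\Gamma_2y)^2\le2p\|\Gamma_2x\|^2$. Also $\|\Gamma_2\|_F^2\le\ell Q$. By (\ref{eq:degree}), the second term is $O(\ell^{-1}+\ell^{-2}Q)$.

\emph{The top component.} The third Hoeffding kernel is $\Pi\{(x'y)(y'z)(z'x)\}$. For $x\in V$,
\[
\E_\nu(x'X)^4\le\ell^4p^2+16p^4\sup d=O(n^3/\ell^3).
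\]
Put $\psi=g_{12}g_{23}g_{31}$. Applying Cauchy--Schwarz in the third variable gives
\[
\|(x'y)(y'z)(z'x)-p^{3/2}\psi\|_2^2\le3\cdot4p^2\cdot O(\ell/n^2)\cdot O(n^3/\ell^3)=o(n^3).
\]
The top component is therefore $p^{3/2}\U[\Pi\psi]+o_P(1)$.

For $f\in L^2(\nu)$ and fixed $z$, the function $y\mapsto\int g(y,x)f(x)g(x,z)\,d\nu(x)$ has norm at most $\ell\|g\|_\op\|f\|_2$. So $\|\psi\|_\op\le\ell^2\|g\|_\op\to0$ by (\ref{eq:g}). It follows that $\|\Pi\psi\|_\op\to0$ and $\|\psi-\Pi\psi\|_2\le3\|\psi\|_\op\to0$. Treating $k$ as an operator and using (\ref{eq:k}),
\[
\|\psi\|_2^2=\E(1+k_{12})(1+k_{23})(1+k_{31})=1+3\langle1,k1\rangle+3\|k1\|_2^2+\Tr k^3\to1.
\]
Now (\ref{eq:clt}) gives $p^{3/2}\U[\Pi\psi]\Rightarrow N(0,6\gamma^3)$, which gives the second expansion.

\subsection{Restoring the deleted observations}

In a sample from $F_0$, the number $R$ of observations outside $V$ is at most $\ell^5$ with probability tending to one. Given their indices, the others are i.i.d.\ from $\nu$. Section~A.3 holds along every sequence $N\in[n-\ell^5,n]$, so it applies to the retained observations.

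On the screen, $|h_2|\le C\ell^2p$ and $|h_3|\le C\ell^3p^{3/2}$ at distinct observations. Use (c) for each deleted index, and use these bounds for tuples that are counted more than once. Deletion changes the two unnormalized sums by at most
\[
2Rn^{7/4}+CR^2\ell^2p=o(n^2)\qquad\text{and}\qquad3Rn^{11/4}+CR^2n\ell^3p^{3/2}=o(n^3).
\]
The normalizations change by factors $1+O(\ell^5/n)$. This proves (ii).

\subsection{Gaussian laws}

Put $\Gamma=\Sigma-I$, and call a quantity negligible if it is smaller than every negative power of $n$. By Gaussian hypercontractivity, a polynomial of bounded degree exceeds $n^{c_0}$ times its $L^2$ norm with negligible probability.

The sum $\sum_iX_{i1}^2X_{i2}^2$ has mean $p+o(n^{3/5})$ and variance $O(\|\Sigma\|_F^2)=O(p)$. Together with Gaussian tail bounds, this shows that $F(V_0^c)$ and $\E\chi_{12}$ are negligible. So (a) holds with probability tending to one. Condition (d) follows from Rosenthal's inequality and a union bound.

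Each statistic in (b) is within $O_P(\ell^8n^{-1/2})$ of its mean. In computing the means, $g$ may be replaced by $x'y/\sqrt p$ with negligible error. Write $X_t=\Sigma^{1/2}Z_t$. Every fixed $L^r$ norm of $Z_1'\Gamma Z_2/\sqrt p$ is $O(n^{-1/3})$, so the means are within $O(n^{-1/3})$ of their values at $\Sigma=I$. There the first mean is $2+6/p$. The kernel
\[
(x'y)^2-p=\Tr(W_xW_y)+(\|x\|^2-p)+(\|y\|^2-p)
\]
has operator norm at most $2+2\sqrt{2p}$, so the second mean is $O(1/p)$. This verifies (b).

For (c), take Hoeffding decompositions conditionally on $X_t$. The first sum has $L^2$ norm $O(np\|\Gamma\|_\op+n^{1/2}p)=O(n^{5/3})$. The second has $L^2$ norm at most a constant times
\[
n^2\|\Tr(W_x\Gamma^2)\|_2+n^{3/2}\|\Tr(W_xW_y\Gamma)\|_2+n\|h_3\|_2 ,
\]
with norms now taken under $F$. These terms are $O(n^2p\|\Gamma\|_\op^2)$, $O(n^{3/2}p\|\Gamma\|_\op)$ and $O(np^{3/2})$, so their sum is $O(n^{5/2})$. Hypercontractivity and a union bound verify (c).

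Finally, Markov's inequality in the definitions of $V_1$ and $V$ shows that $F(V^c)$ is negligible. So are $\delta_n$ and the difference between the two definitions of $\Gamma$. Since $\Tr|\Gamma|^3\le p\|\Gamma\|_\op^3\to0$, part (iii) follows from (ii). \qed

\subsection{Reductions used in both theorems}\label{app:red}

\emph{Size.} Given the pilot, the rescaled sample is i.i.d.\ from another member of the same null class. Its size is $n(1-o(1))$, and we denote it again by $n$. It suffices to bound the size without rescaling.

Suppose a screened test is not valid. Then, along a subsequence, there are null laws $F$ whose rejection probabilities converge to some $\alpha'>\alpha$. Proposition~\ref{prop:screen}(i) applies. With $\varepsilon=F(V_0^c)$, we may assume that $n\varepsilon\to\lambda$. All observations lie in $V_0$ with probability tending to $e^{-\lambda}\ge\alpha'$, so $\lambda<\bar\lambda$.

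Let $\sigma_i^2=\E X_{(i)}^2$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E[X_{(i)}^2;V_0^c]\le\varepsilon^\kappa\{M\sigma_i^q-\E[|X_{(i)}|^q;V_0]\}^{2/q}.
\end{equation}
The right side is at most $C\varepsilon^\kappa\sigma_i^2$. Hence $\sigma_i^2=1+O(n^{-2/5}+n^{-\kappa})$ uniformly in $i$, and Proposition~\ref{prop:screen}(ii) applies. Because the coordinates are uncorrelated,
\begin{equation}\label{eq:B}
\Gamma=\Theta-B,\qquad B=\frac{\E[XX';V^c]}{F(V)}\succeq0,\qquad\Theta=\frac{\diag(\sigma_i^2)}{F(V)}-I.
\end{equation}
In particular, $\Gamma^\circ=-B^\circ$. If $q>3$, then $\kappa>1/3$ and $\Tr|\Theta|^3\to0$.

\emph{Power.} Let $\omega_n=o(n^{1/6})$. Given $H$ and the pilot, the rescaled sample is Gaussian with some covariance $\tilde\Sigma$. Chi-square tail bounds and $\|H\|_\op=O_P(\sqrt p)$ give
\[
\max_i|\tilde\Sigma_{ii}-1|=O_P(\ell/\sqrt n),\qquad\|\tilde\Sigma-I\|_\op=O_P\{(\omega_n+\ell)/\sqrt n\}.
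\]
The identity $\Sigma_\omega(H)=I-A+A^3\Sigma_\omega(H)$ gives $\|\tilde\Sigma^\circ\|_F^2=\omega_n^2\gamma^2\{1+o_P(1)\}$. So Proposition~\ref{prop:screen}(iii) applies conditionally, with this value of $\|\Gamma^\circ\|_F^2$.

\emph{The additive path.} As in HPT's Section~S.3, the same identity and Pinsker's inequality give, for $\|A\|_\op\le1/2$,
\begin{equation}\label{eq:add}
\|N_p(0,\Sigma_\omega(H))^{\otimes n}-N_p(0,I-A)^{\otimes n}\|_{\mathrm{TV}}^2\le Cnp\|A\|_\op^6.
\end{equation}

\section{Proofs for Section \ref{sec:dir}}\label{app:dir}

\subsection{Attainment}

For $q<4$ the constant test $\alpha$ suffices. For $q\ge4$, put $t^*=z(\lambda^*)+c\lambda^*$ and $\xi=\lambda^*-\lambda_\omega$, with $c=\lambda^*=\xi=0$ when $q>4$. Consider the randomized test
\[
e^{-\xi}1_{\mathcal E_n}1\{\hat T_2>2\gamma_n(t^*-c\xi)\}.
\]
By Section~\ref{app:red}, its power tends to $e^{-\xi}\{1-\Phi(t^*-c\xi-s_\omega)\}$. If $\xi=0$, this is the stated envelope. If $\xi>0$, then $s_\omega=c\lambda_\omega$, and the limit is $\alpha e^{\lambda^*-\xi}=\alpha e^{\lambda_\omega}$, which again equals (\ref{eq:env4}).

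For the size, take $F$ and $\lambda$ as in Section~\ref{app:red}. We claim that
\begin{equation}\label{eq:claim}
\|B^\circ\|_F^2\le2\gamma c\lambda+o(1).
\end{equation}
Write $F(V)B=B_0+B_1$, where $B_0=\E[XX';V_0^c]$. The directional bound and H\"older's inequality give $\|B_0\|_\op\le C\varepsilon^\kappa$ and $\|B_1\|_\op\le C(\ell^4/n)^\kappa$. Since $\Tr B_1=O(\ell^4)$, we have $\|B_1\|_F\to0$. If $q>4$, then $\|B_0\|_F^2\le Cp\varepsilon^{2\kappa}\to0$, and the claim follows. It also follows if $\varepsilon=0$.

Now let $q=4$ and $\varepsilon>0$. Put $j=\lceil\sqrt p\rceil$. Let $\rho$ be the $j$th largest eigenvalue of $B_0$, and let $P$ project on its $j$ leading eigenvectors. For $v$ uniform on the unit sphere of the range of $P$, the mean of $(v'x)^4$ is $3\|Px\|^4/\{j(j+2)\}$. Average the moment bound over $v$, and apply Cauchy--Schwarz on $V_0$ and $V_0^c$ separately:
\[
M+o(1)\ge\frac3{j(j+2)}\Big\{\big(\E[\|PX\|^2;V_0]\big)^2+\frac{(\Tr PB_0)^2}\varepsilon\Big\}
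\ge\{3-o(1)\}\Big(1+\frac{\rho^2}\varepsilon\Big).
\]
All but $j$ eigenvalues of $B_0$ lie in $[0,\rho]$. Therefore
\[
\|B_0^\circ\|_F^2\le\|B_0-\tfrac12\rho I\|_F^2\le\frac{p\rho^2}4+O(j\varepsilon)\le\frac{\gamma\lambda(M-3)}{12}+o(1),
\]
which proves (\ref{eq:claim}).

By Proposition~\ref{prop:screen}(ii) and $\delta_n\ge0$, we get $\alpha'\le e^{-y}\{1-\Phi(t^*-cy)\}$ with $y=\lambda+\xi$. If $y\ge\bar\lambda$, this is at most $\alpha$. If $y<\bar\lambda$, the same holds because $t^*-cy\ge z(y)$. This contradicts $\alpha'>\alpha$, so the test is valid.

\subsection{A two-point spectrum reproduces the GOE mixture}

We use two results of HPT about $Z_n^U=(np)^{-1}\sum_{s<t}\Tr(W_{X_s}W_{X_t})$ at fixed $\omega$. Their Theorem~1 states that, under $P_n$,
\begin{equation}\label{eq:hpt}
\log\frac{dG_n(\omega)}{dP_n}=s_\omega Z_n^U-\frac{s_\omega^2}2+o_P(1),\qquad Z_n^U\Rightarrow N(0,1).
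\end{equation}
Their Lemma~3 gives $Z_n^U\Rightarrow N(s_\omega,1)$ under $N_p(0,\Sigma_\omega(H))^{\otimes n}$, uniformly over deterministic $H$ with $\|H\|_\op\le3\sqrt p$ and $|p^{-2}\Tr H^2-1|\le n^{-1/4}$. We also use the standard Gaussian integral
\begin{equation}\label{eq:det}
\E_{P_n}[L_\Delta L_{\tilde\Delta}]=\det(I-\Delta\tilde\Delta)^{-n/2},\qquad L_\Delta=\frac{dN_p(0,I+\Delta)^{\otimes n}}{dP_n},
\end{equation}
valid for symmetric matrices of operator norm less than one.

Let $J_0$ be diagonal, with $\lfloor p/2\rfloor$ entries equal to each of $\pm1$, and one zero if $p$ is odd. Let $J=OJ_0O'$ with $O$ Haar orthogonal.

\begin{lemma}\label{lem:J}
Fix $\omega_0>0$ and put $\theta=\omega_0\sqrt p/n$. The mixture of $N_p(0,I-\theta J)^{\otimes n}$ is within $o(1)$ of $G_n(\omega_0)$ in total variation.
\end{lemma}

\begin{proof}
Put $s_0=s_{\omega_0}$, so that $n\theta^2/2\to s_0$. Let $f=\Tr(JJ_0)$ and $f_2=p^{-1}\Tr\{(JJ_0)^2\}$. Then $|f_2|\le1$, and $f_2\to0$ in probability by asymptotic freeness of Haar orthogonal conjugates \citep{CollinsSniady}. By (\ref{eq:det}), the likelihood ratio $L$ of the mixture satisfies
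\[
\E_{P_n}L^2=\E\exp\{n\theta^2f/2+np\theta^4f_2/4+O(np\theta^6)\},
\]
where $np\theta^4=O(1)$ and $np\theta^6\to0$.

Differentiate on the orthogonal group along an orthonormal basis $\{\Omega_i\}$ of the antisymmetric matrices. The identity $\sum_i[\Omega_i,[\Omega_i,J]]=-pJ+(\Tr J)I$ shows that the Laplacian of $f$ is $-pf$. Also $\|\nabla f\|^2=\|[J,J_0]\|_F^2=2p(1-f_2)+O(1)$, and $\|\nabla f\|^2\le4p$. For $m(y)=\E e^{yf}$, integration by parts gives
\[
m'(y)=y\,\E[p^{-1}\|\nabla f\|^2e^{yf}].
\]
This first yields $m(y)\le e^{2y^2}$. Cauchy--Schwarz then yields $m'(y)=2ym(y)+o(1)$, uniformly on bounded intervals. So $m(y)\to e^{y^2}$ locally uniformly, and $\E_{P_n}L^2\to e^{s_0^2}$.

Apply HPT's Lemma~3 to $H=\sqrt pJ$ and use (\ref{eq:add}). This shows that $Z_n^U\Rightarrow N(s_0,1)$ under the mixture. Let $e(x)=\exp(s_0x-s_0^2/2)$ and $e_K=\min(e,K)$. Expanding the square gives
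\[
\E_{P_n}\{L-e_K(Z_n^U)\}^2\to\E\{e(Z)-e_K(Z)\}^2.
\]
Letting $K\to\infty$ shows that $L=e(Z_n^U)+o_P(1)$. Both $L$ and the likelihood ratio in (\ref{eq:hpt}) are nonnegative with mean one, and their common limit has mean one. They are therefore uniformly integrable, and their difference tends to zero in $L^1$.
\end{proof}

\subsection{Upper bounds on power}

Both null classes contain $N_p(0,I)$. So (\ref{eq:hpt}) and the Neyman--Pearson lemma bound the envelope by $\beta^*(\omega)$. This settles (ii), and also (iii) when $\lambda_\omega=0$.

Fix $\lambda>0$ and put $\varepsilon=\lambda/n$. If $\|\Sigma-I\|_\op\le\theta\to0$, the law
\[
(1-\varepsilon)N_p(0,\Sigma)+\varepsilon N_p\Big(0,\frac{1-\varepsilon}\varepsilon\{(1+\theta)I-\Sigma\}\Big)
\]
has covariance $(1-\varepsilon)(1+\theta)I$. Its standardized $q$th moment in any direction is at most
\begin{equation}\label{eq:dirmom}
\{1+o(1)\}\,\mu_q\{1+\varepsilon(2\theta/\varepsilon)^{q/2}\}.
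\end{equation}

For (i), take $\Sigma=\Sigma_\omega(H)$ and $\theta=Cn^{-1/2}$. The norm condition holds with probability tending to one. Since $q<4$, (\ref{eq:dirmom}) tends to $\mu_q<M$. Lemma~\ref{lem:hide} bounds the power by $\alpha e^\lambda$, and we let $\lambda\downarrow0$.

For (iii) with $\lambda=\lambda_\omega>0$, choose $\omega_0>0$ with $s_0=s_{\omega_0}<c\lambda\le s_\omega$. Take $\Sigma=I-\theta J$ as in Lemma~\ref{lem:J}. Then (\ref{eq:dirmom}) tends to $3+24s_0/\lambda<M$. By Lemmas~\ref{lem:hide} and~\ref{lem:J}, a valid test has limiting rejection probability at most $\alpha e^\lambda$ under $G_n(\omega_0)$.

By (\ref{eq:hpt}), the pair $G_n(\omega_0),G_n(\omega)$ converges to the experiment $N(s_0,1)$ against $N(s_\omega,1)$. The Neyman--Pearson lemma bounds the limiting power by $1-\Phi\{z(\lambda)+s_0-s_\omega\}$. Letting $s_0\uparrow c\lambda$ gives (\ref{eq:env4}).

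Finally, strict concavity shows that $\lambda^*=0$ exactly when $c+z'(0)\le0$, which is (\ref{eq:Malpha}). Otherwise $0<\lambda_\omega\le\lambda^*$, and $z(\lambda_\omega)+c\lambda_\omega>z_{1-\alpha}$. This proves Theorem~\ref{thm:dir}. \qed

\section{Proofs for Section \ref{sec:coord}}\label{app:coord}

\subsection{Attainment}

Under $G_n(\omega_n)$, Section~\ref{app:red} gives $\mathbb P(\mathcal E_n)\to1$, $\hat a\to a$ in probability, and $\hat T_3/\varsigma_n\Rightarrow N(0,1)$. Since $t$ is continuous, the power tends to (\ref{eq:envq}).

For the size, take $F$ and $\lambda$ as in Section~\ref{app:red}. We have $m_n\asymp n^{2/q}$, and $V_0\setminus V$ contributes $O(\ell^4)$ to $\Tr B$. So (\ref{eq:holder}) and Proposition~\ref{prop:screen}(i) give
\[
\Tr B\le\{\lambda^\kappa+o(1)\}m_n.
\]
Put $x_n=\Tr B^3/\varsigma\ge0$, which need not be bounded. By (\ref{eq:B}) and H\"older's inequality for Schatten norms,
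\[
\Tr\Gamma^3=-\varsigma x_n+o(1+x_n),\qquad\Tr|\Gamma|^3=O(1+x_n).
\]
Also $\|\Gamma^\circ\|_F^2\le\Tr B^2$. Condition on all observations lying in $V_0$. Then Proposition~\ref{prop:screen}(ii) and (\ref{eq:cs}) give, on the screen,
\[
\hat a\le\lambda^\kappa x_n+o_P(1+x_n),\qquad\hat T_3/\varsigma_n=Z_{3,n}-x_n+o_P(1+x_n).
\]
Fix $\lambda_1\in(\lambda,\bar\lambda)$. Since $t(\hat a)\ge z(\lambda_1)-\hat a\lambda_1^{-\kappa}$, rejection implies
\[
Z_{3,n}>z(\lambda_1)+\{1-(\lambda/\lambda_1)^\kappa\}x_n+o_P(1+x_n).
\]
The coefficient of $x_n$ is positive, so this event has limiting conditional probability at most $\alpha e^{\lambda_1}$. Hence $\alpha'\le\alpha e^{\lambda_1-\lambda}$. Letting $\lambda_1\downarrow\lambda$ contradicts $\alpha'>\alpha$, so the test is valid.

\subsection{Exchanging one weak factor}

Let $u$ be uniform on $\{\pm1\}^p$, and define the zero-diagonal matrices
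\[
Y^{\mathrm s}=-(uu'-I)/p,\qquad Y^{\mathrm g}=H^\circ/p.
\]
For a test $\psi$, let $\beta_\psi(\Sigma)$ be its rejection probability under $N_p(0,\Sigma)^{\otimes n}$, set to zero if $\Sigma$ is not positive definite. Let $\mathcal I=\Phi'\circ\Phi^{-1}$, extended continuously to $[0,1]$.

\begin{lemma}\label{lem:step}
Let $b=b_n\to0$ with $b\ge1/n$. Put $\pi^{\mathrm s}=\E\beta_\psi(I+bY^{\mathrm s})$ and $\pi^{\mathrm g}=\E\beta_\psi(I+bY^{\mathrm g})$. Uniformly over tests $\psi$,
\[
|\pi^{\mathrm g}-\pi^{\mathrm s}|=O(b^3),\qquad\pi^{\mathrm g}-\pi^{\mathrm s}\le\varsigma^{-1}b^3\{\mathcal I(\pi^{\mathrm s})+o(1)\}.
\]
\end{lemma}

\begin{proof}
Set $Y^{\mathrm g}$ to zero when $\|H^\circ\|_\op>4\sqrt p$. This changes $\pi^{\mathrm g}$ by $O(e^{-c_0p})$. For large $p$, both matrices now have operator norm at most one.

\emph{Step 1: an orthogonal expansion.} Put $S_{ij}=\sum_tX_{it}X_{jt}$, and let colons denote Wick products under $P_n$. For either prior,
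\[
\E_YL_{bY}=\sum_{r\ge0}b^r\Lambda_r,\qquad
\Lambda_r=\frac1{r!}\,\E_Y\,{:}\Big(\sum_{i<j}Y_{ij}S_{ij}\Big)^r{:}\,.
\]
To check this for fixed $Y$, pair both sides with $\exp\sum_t(v_t'X_t-\|v_t\|^2/2)$. Each gives $\exp(b\sum_tv_t'Yv_t/2)$. The term $\Lambda_r$ lies in the Wiener chaos of order $2r$, so the terms are orthogonal in $L^2(P_n)$.

\emph{Step 2: uniform bounds.} Let $\tilde Y$ be an independent copy of $Y$. For a fixed $b_0\le1/2$, (\ref{eq:det}) gives
\[
\sum_rb_0^{2r}\|\Lambda_r\|_2^2\le\E\exp\{\tfrac12nb_0^2\Tr(Y\tilde Y)+nb_0^4\|Y\tilde Y\|_F^2\}.
\]
For the sign prior, put $\rho=u'\tilde u/p$. Then $\Tr(Y\tilde Y)\le\rho^2$ and $\|Y\tilde Y\|_F\le|\rho|+3/p$. Since $\sqrt p\,\rho$ is sub-Gaussian, the expectation is bounded in $n$ if $b_0$ is small.

For the Gaussian prior, $\|Y\tilde Y\|_F^2\le256/p$. Given $\tilde Y$, the trace is either zero or equal to $\Tr(H^\circ\tilde Y)/p$, a centered normal variable of variance $O(p^{-2})$. The expectation is again bounded. Thus $\|\Lambda_r\|_2\le Cb_0^{-r}$ for both priors, and the terms with $r\ge4$ sum to $O(b^4)$ in $L^2$.

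\emph{Step 3: the first three terms.} Both priors have $\Lambda_1=0$. Both are invariant under conjugation by signed permutations, so their entries above the diagonal are uncorrelated with a common variance. That variance is $p^{-2}$ for $Y^{\mathrm s}$ and $p^{-2}\{1-O(e^{-c_0p})\}$ for $Y^{\mathrm g}$. Hence $\|\Lambda_2^{\mathrm g}-\Lambda_2^{\mathrm s}\|_2=O(e^{-c_0p})$. Symmetry under $H\mapsto-H$ gives $\Lambda_3^{\mathrm g}=0$.

A product of three off-diagonal entries of $Y^{\mathrm s}$ has mean $-p^{-3}$ if their index pairs form a triangle, and mean zero otherwise. Let $y_i\in\mathbb R^n$ be row $i$ of the data matrix. The rows are independent under $P_n$, so
\[
\Lambda_3^{\mathrm s}=-p^{-3}\sum_{i<j<l}\Tr\{(y_iy_i'-I_n)(y_jy_j'-I_n)(y_ly_l'-I_n)\}.
\]
This is $-p^{-3}\binom p3$ times $\hat T_3$ computed from the transposed data. Apply Proposition~\ref{prop:screen}(iii) with $n$ and $p$ interchanged. It shows that $T=-\varsigma\Lambda_3^{\mathrm s}$ converges in law to $N(0,1)$. By Step 2, $T$ is bounded in $L^2$.

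\emph{Step 4: the power difference.} Uniformly in $\psi$,
\[
\pi^{\mathrm g}-\pi^{\mathrm s}=\varsigma^{-1}b^3\E_{P_n}[T\psi]+o(b^3),\qquad\E_{P_n}\psi=\pi^{\mathrm s}+O(b^2).
\]
The first claim follows. For every real $x$, we have $\E_{P_n}[T\psi]\le\E_{P_n}(T-x)_++x\E_{P_n}\psi$. Along any subsequence with $\pi^{\mathrm s}\to\pi$, uniform integrability therefore gives
\[
\limsup_n\E_{P_n}[T\psi]\le\inf_x\{\E(Z-x)_++x\pi\}=\mathcal I(\pi).
\]
The tests were arbitrary, so the second claim holds uniformly.
\end{proof}

\subsection{The upper bound on power}

Let $\varphi$ be valid over $\mathcal C(q,M)$. Fix $\lambda\in(0,\bar\lambda)$ and $M_1\in(0,M-\mu_q)$. Put
\[
\varepsilon=\frac\lambda n,\qquad
N=\Big\lceil\big(n\varepsilon^\kappa M_1^{2/q}/\omega_n\big)^2\Big\rceil,\qquad
\tau=\frac{\omega_n\sqrt N}n,\qquad b=\frac{p\tau}N.
\]
Then $N\to\infty$ and $\tau\sim\varepsilon^\kappa M_1^{2/q}$. Also $b\asymp\omega_n^2n^{-2/q}$, so $b\to0$ and eventually $b\ge1/n$. Finally,
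\begin{equation}\label{eq:total}
\frac{Nb^3}\varsigma=\frac{\gamma_n^3\omega_n^4}{\varsigma n\tau}\to a_1\lambda^{-\kappa},\qquad a_1=\frac{w^4\gamma^{3/2}}{\sqrt6\,M_1^{2/q}}.
\end{equation}

\emph{Step 1: the interpolation.} Let $D$ be distributed as the diagonal part of $I-A$. Independently of $D$, take independent copies $Y_i^{\mathrm s}$ and $Y_i^{\mathrm g}$ for $i\le N$, with sign vectors $u_i$. Define
\[
\Sigma_j=D+b\sum_{i\le j}Y_i^{\mathrm s}+b\sum_{i>j}Y_i^{\mathrm g},\qquad\pi_j=\E\beta_\varphi(\Sigma_j),\qquad0\le j\le N.
\]
Since $Nb^2/p^2=\omega_n^2/n^2$, the matrix $\Sigma_0$ has the law of $I-A$. By (\ref{eq:add}) and $\omega_n^6/n\to0$,
\[
\pi_0=\E_{G_n(\omega_n)}\varphi+o(1).
\]

For each $j$, we have $\|\sum_{i\le j}(u_iu_i'-I)\|_\op\le C(p+\sqrt{pj})$ with probability at least $1-2e^{-p}$ \citep[Theorem~4.6.1]{Vershynin}. Put $R_j=\Sigma_j-I-bY_j^{\mathrm s}$ and $\eta=C(b+\omega_n/\sqrt n)$, so that $\eta\to0$. Together with the Gaussian operator-norm bound, this shows that each $R_j$, and also $\Sigma_N-I$, has norm at most $\eta$ except with probability $O(e^{-c_0p})$.

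\emph{Step 2: the last matrix belongs to a null law.} Put $L^2=(1-\varepsilon)\tau/\varepsilon$, so that $\varepsilon L^q\to M_1$. Let $K$ give mass $1/(2N)$ to each of $\pm Lu_1,\ldots,\pm Lu_N$. Since
\[
\Sigma_N=D+\tau I-\frac\tau N\sum_iu_iu_i',
\]
the law $(1-\varepsilon)N_p(0,\Sigma_N)+\varepsilon K$ has mean zero and the diagonal covariance $(1-\varepsilon)(D+\tau I)$. Its $i$th coordinate has absolute $q$th moment $(1-\varepsilon)\mu_qD_{ii}^{q/2}+\varepsilon L^q$. On the event $\|\Sigma_N-I\|_\op\le\eta$, the standardized moments converge uniformly to $\mu_q+M_1<M$. Lemma~\ref{lem:hide} gives $\limsup_n\pi_N\le\alpha e^\lambda$.

\emph{Step 3: absorbing the other summands.} The matrix $R_j$ is independent of $Y_j^{\mathrm s}$ and $Y_j^{\mathrm g}$. With independent standard normal vectors $Z_t$, define the test
\[
\psi_j(x_1,\ldots,x_n)=\E\Big[\varphi\Big(\big\{\sqrt{1-\eta}\,x_t+(\eta I+R_j)^{1/2}Z_t\big\}_{t\le n}\Big);\ \|R_j\|_\op\le\eta\Big].
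\]
If the $x_t$ have covariance $I+bY/(1-\eta)$, the arguments of $\varphi$ have covariance $I+R_j+bY$. This is $\Sigma_j$ for $Y=Y_j^{\mathrm s}$ and $\Sigma_{j-1}$ for $Y=Y_j^{\mathrm g}$. Apply Lemma~\ref{lem:step} to $\psi_j$ at strength $b/(1-\eta)$. The discarded events have probability $O(e^{-c_0p})=o(b^3)$. Hence, uniformly in $j$,
\[
|\pi_{j-1}-\pi_j|=O(b^3),\qquad\pi_{j-1}-\pi_j\le\varsigma^{-1}b^3\{\mathcal I(\pi_j)+o(1)\}.
\]

\emph{Step 4: summation.} Fix $\delta>0$. Since $\mathcal I$ is uniformly continuous, for all large $n$ and every $j$,
\[
\int_{\pi_j}^{\pi_{j-1}}\frac{dy}{\mathcal I(y)+\delta}\le\frac{b^3}\varsigma.
\]
Sum over $j$ and put $\beta=\limsup_n\pi_0$. Step 2 and (\ref{eq:total}) give
\[
\int_{\alpha e^\lambda}^{\beta}\frac{dy}{\mathcal I(y)+\delta}\le a_1\lambda^{-\kappa}.
\]
Let $\delta\downarrow0$ and use $(\Phi^{-1})'=1/\mathcal I$. This gives $\beta\le1-\Phi\{z(\lambda)-a_1\lambda^{-\kappa}\}$. Letting $M_1\uparrow M-\mu_q$ and optimizing over $\lambda$ gives $\beta\le1-\Phi\{t(a)\}$. This proves Theorem~\ref{thm:coord}. \qed

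\end{document}
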